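# Coresets for Fair Clustering by Greedy Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that every distribution on an $n$-point metric space has an assignment-preserving coreset of size $O(k\varepsilon^{-2}\log n)$ for $k$-MEDIANS. This implies the main theorem of In, Li and Wu (NeurIPS 2026) and matches the bound of Prabhu, Schwiegelshohn, Shyam and Waingarten.

Their constructions compute an approximate clustering, decompose its clusters, and sample from the pieces. Ours pairs the points greedily, moves mass within each pair according to a coin toss, and repeats. The analysis consists of a pigeonhole argument and a shortest-path argument. The only result it quotes is Hoeffding's inequality.

## 1 Introduction

In fair $k$-MEDIANS, introduced by Chierichetti et al. [6], the points of a metric space belong to groups, and each cluster must contain a permitted amount of each group. A point may then be unable to use its nearest center. A coreset for this problem must therefore preserve the cost of sending prescribed amounts of mass to any $k$ centers. Such a coreset is called *assignment-preserving* [4]. Taking one for each class of points with the same group memberships gives a coreset for fair clustering [12].

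For several years, the size bounds in general metrics were at least quadratic in $k$ [8, 3, 13]. In, Li and Wu [14, Theorem 3] obtained the near-linear bound
$$\tilde O\!\left(k\varepsilon^{-4}\log n\,\log\frac{\tau}{\varepsilon}\right) \tag{1}$$
for any distribution $p$ on an $n$-point metric space. Here $\tau$ is the smaller of the aspect ratio of $\operatorname{supp}(p)$ and the reciprocal of the least positive mass of $p$. Prabhu, Schwiegelshohn, Shyam and Waingarten [20, Theorem 4.1] proved the bound $O(k\varepsilon^{-2}\log n)$, stated for unweighted inputs, by analysing ring sampling in the dual linear program. Theirs is the simplest earlier proof we know. Prabhu, Schwiegelshohn and Shyam [19] then replaced the rings by another decomposition and treated further classes of metrics.

**Our Contributions** We give a simpler proof of the bound $O(k\varepsilon^{-2}\log n)$, for arbitrary distributions, and hence of (1). All three constructions above start from a constant-factor approximation for $k$-MEDIANS. They then arrange the sampling so that each of its clusters keeps exactly its mass. We show that this entire stage can be dropped. Moving mass within greedily chosen pairs conserves it automatically, and the cost of these moves can be charged directly to the query.

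### 1.1 Preliminaries

Throughout, $(M,\rho)$ is a metric space with $n\ge2$ points, $k\ge 1$ is an integer and $\varepsilon\in(0,1)$. All distributions are probability distributions on $M$. A distribution is *$k$-sparse* if its support has at most $k$ points. We write $\mathbf 1_x$ for the unit mass at $x$, and put $\langle f,w\rangle=\sum_x f(x)w(x)$ and $\rho(x,Q)=\min_{z\in Q}\rho(x,z)$.

A *transportation matrix* from $w$ to $q$ is a map $\Pi:M\times M\to\mathbb R_{\ge0}$ with row sums $w$ and column sums $q$. The *earth mover's distance* $\mathrm{EMD}(w,q)$ is the minimum of $\sum_{x,y}\Pi(x,y)\rho(x,y)$ over these matrices. As in [14], a $k$-sparse $q$ represents $k$ centers together with their loads.

**Definition 1.1** (Assignment-preserving coreset [4, 14]). A distribution $\widehat p$ with $\operatorname{supp}(\widehat p)\subseteq\operatorname{supp}(p)$ is an *$(\varepsilon,k)$-coreset* of $p$ if every $k$-sparse distribution $q$ satisfies
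$$|\mathrm{EMD}(\widehat p,q)-\mathrm{EMD}(p,q)|\le\varepsilon\,\mathrm{EMD}(p,q).$$

**Fact 1** (Hoeffding [10]). *If $\sigma_1,\dots,\sigma_t$ are independent uniform signs, $a\in\mathbb R^t$ and $u>0$, then*
$$\mathbb P\Big[\Big|\sum_i\sigma_ia_i\Big|>u\|a\|_2\Big]\le2e^{-u^2/2}.$$

### 1.2 Our Results

Running times count arithmetic operations, comparisons and distance queries.

**Theorem 2.** *Given any distribution $p$ on $M$, a randomized algorithm computes in time $O(n^2\log n)$ a distribution $\widehat p$ with $|\operatorname{supp}(\widehat p)|=O(k\varepsilon^{-2}\log n)$. With probability at least $1-n^{-4k}$, it is an $(\varepsilon,k)$-coreset of $p$.*

This contains (1), with a smaller power of $\varepsilon^{-1}$ and no dependence on $\tau$. The size is optimal up to a constant in the parameter range of the lower bound for unconstrained clustering [7]. We have not optimized the constant. We do not treat the Euclidean results of [14, 19, 20] or the $k$-MEANS results of [19, 20].

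The following variants need only a few more lines, given in Appendix A.

**Corollary 3.**

*(i) Given only $p$ and a size bound $m\ge4$, one can compute in time $O(n^2\log n)$ a distribution on at most $m$ points with the following property. With probability at least $1-n^{-3}$, it is an $(\varepsilon_k,k)$-coreset of $p$ simultaneously for all $k$ with $\varepsilon_k:=768\sqrt{k\ln n/m}<1$.*

*(ii) The running time in Theorem 2 can be replaced by $O(nk\log n)$.*

*(iii) With no restriction on time, the algorithm of Theorem 2 can be made deterministic.*

## 2 Technical Overview

Let $w$ be the current distribution, take two points $x,y$ of its support, and put $b=\min\{w(x),w(y)\}$. We toss a coin and move mass $b$ either from $x$ to $y$ or from $y$ to $x$. Both outcomes are distributions, and at least one has a smaller support. The move costs
$$c(x,y)=\min\{w(x),w(y)\}\,\rho(x,y). \tag{2}$$
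If $w$ has $s$ points, one round makes about $s/4$ such moves on disjoint pairs, cheapest first. Two observations control the error.

First, the pairs are cheap (Lemma 5). For any $k$-sparse $q$, many disjoint pairs share a nearest point of $\operatorname{supp}(q)$, and their costs sum to at most $\mathrm{EMD}(w,q)$. So every greedy pair costs $O(\mathrm{EMD}(w,q)/s)$, although the algorithm never sees $q$.

Second, a fixed family of at most $n^{3k}$ Lipschitz functions determines all distances to $k$-sparse distributions exactly (Lemma 6). The reason is that an optimal transportation matrix is certified by a shortest-path tree on the centers.

A round changes the integral of each such function by a sum of small terms with random signs. By Fact 1, the relative error is $O(\sqrt{k\log n/s})$. Over all rounds, these errors are bounded by a geometric series.

## 3 Related Work

**Coresets of Near-linear Size** The table lists the steps in the three earlier proofs and in ours.

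| Proof | Approximate clustering | Construction | Passage to all queries |
|---|---|---|---|
| [14] | needed | rings, classes of comparable mass, rescaled samples | repair of close and far transportation, then a net |
| [20] | needed | rings [5], each with a sample budget proportional to its cost | LP duality, then a uniform bound over all dual vectors in $\mathbb R^k$ |
| [19] | needed | each cluster written as a mixture of balanced pairs, with a sample budget | LP duality, then covering numbers |
| here | none | greedy pairs and coin tosses, repeated | shortest-path trees |

The closest work is [20]. The idea of proving this theorem by applying Hoeffding's inequality and a union bound to Lipschitz dual functions is due to that paper. We keep that idea and change the construction. In addition, Lemma 6 does the work of both strong duality and their reduction to finitely many events [20, Claim 2.1 and Lemma 4.5]. The pairs of [19] differ from ours: their two points lie on either side of a reference cluster's average radius and are sampled together.

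**Halving and Pairing** Colouring the pairs of a matching at random and iterating is a classical method in discrepancy theory [17]. Phillips [18] used it with minimum-cost matchings for kernel densities. Halving is also used for coresets in [15], and for clustering in low dimension in [11]. Random transfers of weight between nearby points appear in the local pivotal method of survey sampling [9]. Lang [16] merges weighted points into nearest neighbours to shrink a $k$-MEDIANS instance at a cost comparable to the optimum, in the same spirit as Lemma 5.

**Potentials in Optimal Transport** The ingredients of Lemma 6 are classical. Shortest-path potentials are standard for minimum-cost flows [1] and are the finite form of Rockafellar's construction (see [21, Chapter 5]). The description of extreme dual solutions by trees is also well known [2]. We include a full proof.

## 4 Proof of Theorem 2

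Algorithm 1 describes one round. It depends on neither $k$ nor $\varepsilon$.

> **Algorithm 1** $\mathrm{Reduce}(w)$
>
> **Require:** a distribution $w$ with $s=|\operatorname{supp}(w)|\ge4$.
>
> 1. Set $t=\lceil s/4\rceil$.
> 2. For $i=1,\dots,t$, choose two distinct points $x_i,y_i\in\operatorname{supp}(w)$, not used in earlier pairs, that minimize the cost (2). Set $b_i=\min\{w(x_i),w(y_i)\}$.
> 3. Draw independent uniform signs $\sigma_1,\dots,\sigma_t$ and set $w^{\pm}=w\pm\sum_i\sigma_ib_i(\mathbf 1_{x_i}-\mathbf 1_{y_i})$.
> 4. **Return** whichever of $w^+,w^-$ has the smaller support, breaking ties arbitrarily.

**Lemma 4.** *Let $w$ be a distribution with $s=|\operatorname{supp}(w)|\ge4k$. The output $w'$ of Algorithm 1 is always a distribution supported on at most $7s/8$ points of $\operatorname{supp}(w)$. With probability at least $1-n^{-5k}$, every $k$-sparse $q$ satisfies*
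$$|\mathrm{EMD}(w',q)-\mathrm{EMD}(w,q)|\le24\sqrt{\frac{k\ln n}{s}}\;\mathrm{EMD}(w,q).$$

*Proof of Theorem 2.* Let $m=768^2\,k\varepsilon^{-2}\ln n$, which exceeds $8k$. Starting from $p$, apply Algorithm 1 while the support has more than $m$ points, and call the result $\widehat p$. There are at most $n$ rounds. Applying Lemma 4 to each round, conditionally on the earlier ones, shows that its estimate holds in all rounds with probability at least $1-n^{-4k}$.

Number the rounds backwards, the last being round $0$. Round $j$ starts with more than $(8/7)^jm$ points. Its relative error $\eta_j$ is therefore at most $\frac{\varepsilon}{32}(7/8)^{j/2}$. Since $\sqrt{7/8}\le15/16$, we have $\sum_j\eta_j\le\varepsilon/2$. Thus, for every $k$-sparse $q$, the rounds together multiply the distance to $q$ by a factor between
$$\prod_j(1-\eta_j)\ge1-\varepsilon/2\qquad\text{and}\qquad\prod_j(1+\eta_j)\le e^{\varepsilon/2}\le1+\varepsilon .$$

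A round takes time $O(s^2\log s)$, by sorting the pairs and scanning them once. As $s$ decreases geometrically, the total time is $O(n^2\log n)$. □

## 5 Proof of Lemma 4

We prove the two observations of Section 2 and then combine them.

### 5.1 The Greedy Pairs Are Cheap

**Lemma 5.** *If $s\ge4k$, then $c(x_i,y_i)\le8\,\mathrm{EMD}(w,q)/s$ for every $i\le t$ and every $k$-sparse $q$.*

*Proof.* Let $Q=\operatorname{supp}(q)$. When the $i$-th pair is chosen, $s-2(i-1)>s/2$ points are unused. Group them by their nearest point of $Q$, breaking ties arbitrarily, and pair them up within each group. At most $k\le s/4$ points are left over, so this gives at least $s/8$ disjoint pairs. By the triangle inequality through the common nearest point, each such pair satisfies
$$c(x,y)\le w(x)\rho(x,Q)+w(y)\rho(y,Q).$$
Their costs thus sum to at most $\sum_xw(x)\rho(x,Q)\le\mathrm{EMD}(w,q)$. One of them costs at most $8\,\mathrm{EMD}(w,q)/s$, and the greedy pair costs no more. □

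### 5.2 Shortest-path Trees

For $x,y,z\in M$, the *arc from $y$ to $z$ with label $x$* has length $\rho(x,z)-\rho(x,y)$. This is the change in cost when a unit of mass at $x$ is sent to $z$ instead of $y$.

Consider a rooted tree of such arcs, directed away from the root, on a set $Q\subseteq M$ of at most $k$ points. Let $h(z)$ be the length of the path from the root to $z$, and define
$$f(x)=\min_{z\in Q}\big(\rho(x,z)-h(z)\big),\qquad x\in M. \tag{3}$$
Let $\mathcal F$ be the set of all functions obtained in this way. Each is 1-Lipschitz, being a minimum of 1-Lipschitz functions. A tree with root $r$ is specified by a list of $k$ triples of points: $k-|Q|+1$ copies of $(r,r,r)$, followed by its $|Q|-1$ labelled arcs. Hence $|\mathcal F|\le n^{3k}$.

**Lemma 6.** *For every distribution $w$ and every $k$-sparse distribution $q$,*
$$\mathrm{EMD}(w,q)=\max_{f\in\mathcal F}\,\langle f,w-q\rangle .$$

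*Proof.* Let $\Pi$ be an optimal transportation matrix from $w$ to $q$. Every 1-Lipschitz $f$ satisfies
$$\langle f,w-q\rangle=\sum_{x,y}\Pi(x,y)\big(f(x)-f(y)\big)\le\sum_{x,y}\Pi(x,y)\rho(x,y)=\mathrm{EMD}(w,q). \tag{4}$$
We find $f\in\mathcal F$ for which equality holds.

Form a directed multigraph on $Q=\operatorname{supp}(q)$: whenever $\Pi(x,y)>0$, include the arc with label $x$ from $y$ to each $z\in Q$. Each $y\in Q$ receives mass, so it has an arc to every vertex. There is no negative cycle. Indeed, redirecting the same small amount of mass along each arc of such a cycle would preserve the row and column sums of $\Pi$ and lower its cost.

We may therefore fix any root and take a shortest-path tree. Let $h$ and $f$ be as in (3) for this tree. If $\Pi(x,y)>0$, then
$$h(z)\le h(y)+\rho(x,z)-\rho(x,y)\qquad\text{for all }z\in Q,$$
so the minimum in (3) is attained at $y$. That is, $f(x)=\rho(x,y)-h(y)$. Also $f(y)\le-h(y)$ by (3). Hence $f(x)-f(y)\ge\rho(x,y)$ whenever $\Pi(x,y)>0$, and (4) is an equality. □

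### 5.3 The Error of One Round

*Proof of Lemma 4.* The pairs are disjoint, and $b_i$ is at most the mass of either point of pair $i$. So $w^+$ and $w^-$ are distributions supported in $\operatorname{supp}(w)$. Each pair has a point of mass exactly $b_i$, which vanishes in one of $w^+,w^-$. One of the two therefore loses at least $t/2\ge s/8$ points.

For $f\in\mathcal F$, define $a^f\in\mathbb R^t$ by $a^f_i=b_i(f(x_i)-f(y_i))$. This vector does not depend on the signs. Whichever of $w^\pm$ is returned, we have $|\langle f,w'-w\rangle|=|\sum_i\sigma_ia^f_i|$. By Fact 1 and a union bound,
$$|\langle f,w'-w\rangle|\le\sqrt{18k\ln n}\;\|a^f\|_2\qquad\text{for all }f\in\mathcal F, \tag{5}$$
except with probability at most $n^{3k}\cdot2n^{-9k}\le n^{-5k}$.

Assume (5), and let $q$ be any $k$-sparse distribution. Each $f\in\mathcal F$ is 1-Lipschitz, so $|a_i^f|\le c(x_i,y_i)$. Lemma 5 and $t\le s/2$ give $\|a^f\|_2\le\sqrt{32/s}\;\mathrm{EMD}(w,q)$. Applying Lemma 6 to both $w$ and $w'$, we conclude that
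$$|\mathrm{EMD}(w',q)-\mathrm{EMD}(w,q)|\le\max_{f\in\mathcal F}|\langle f,w'-w\rangle|\le24\sqrt{\frac{k\ln n}{s}}\;\mathrm{EMD}(w,q).\qquad\square$$

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[2] M. L. Balinski and A. Russakoff. Faces of dual transportation polyhedra. *Mathematical Programming Study*, 22, 1984.

[3] S. Bandyapadhyay, F. V. Fomin, and K. Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. In *ICALP*, 2021.

[4] V. Braverman, V. Cohen-Addad, S. H.-C. Jiang, R. Krauthgamer, C. Schwiegelshohn, M. B. Toftrup, and X. Wu. The power of uniform sampling for coresets. In *FOCS*, 2022.

[5] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM Journal on Computing*, 39(3):923–947, 2009.

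[6] F. Chierichetti, R. Kumar, S. Lattanzi, and S. Vassilvitskii. Fair clustering through fairlets. In *NeurIPS*, 2017.

[7] V. Cohen-Addad, K. G. Larsen, D. Saulpic, and C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. In *STOC*, 2022.

[8] V. Cohen-Addad and J. Li. On the fixed-parameter tractability of capacitated clustering. In *ICALP*, 2019.

[9] A. Grafström, N. L. P. Lundström, and L. Schelin. Spatially balanced sampling through the pivotal method. *Biometrics*, 68(2):514–520, 2012.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[11] L. Huang, R. Huang, Z. Huang, and X. Wu. On coresets for clustering in small dimensional Euclidean spaces. arXiv:2302.13737, 2023.

[12] L. Huang, S. H.-C. Jiang, and N. K. Vishnoi. Coresets for clustering with fairness constraints. In *NeurIPS*, 2019.

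[13] L. Huang, J. Li, P. Lu, and X. Wu. Coresets for constrained clustering: General assignment constraints and improved size bounds. In *SODA*, 2025.

[14] C. W. In, Y. Li, and X. Wu. New coresets for fair clustering. In *NeurIPS*, 2026.

[15] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019. arXiv:1906.04845.

[16] H. Lang. Online facility location against a $t$-bounded adversary. In *SODA*, 2018.

[17] J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13(4):455–466, 1993.

[18] J. M. Phillips. $\varepsilon$-samples for kernels. In *SODA*, 2013. arXiv:1112.4105.

[19] M. Prabhu, C. Schwiegelshohn, and S. Shyam. The price of capacities for clustering coresets. arXiv:2612.07399, 2026.

[20] M. Prabhu, C. Schwiegelshohn, S. Shyam, and E. Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600, 2026.

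[21] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Proof of Corollary 3

(i) Apply Algorithm 1 while the support has more than $m$ points. For each $k$ with $\varepsilon_k<1$, this is exactly the algorithm of Theorem 2 with parameters $k$ and $\varepsilon_k$. The failure probabilities sum to at most $\sum_{k\ge1}n^{-4k}\le n^{-3}$.

(ii) In each round, split the support arbitrarily into $\lceil s/(8k)\rceil$ blocks of at most $8k$ points, and allow only pairs within a block. In the proof of Lemma 5, group the unused points by both block and nearest point of $Q$. Since $s>8k$, there are at most $k\lceil s/(8k)\rceil\le s/8+k\le s/4$ groups. So at least $s/8$ disjoint allowed pairs remain at each step, and the rest of the analysis is unchanged. A round now sorts at most $4ks$ pairs, and the total time is $O(nk\log n)$.

(iii) Condition (5) does not involve $q$ and can be checked by listing the trees that define $\mathcal F$. It holds with positive probability, so in each round we can try all sign vectors until one satisfies it. □
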